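\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\load}{\operatorname{load}}

\begin{document}

\title{Minimum Latency Broadcast in Single-Radio Multi-Channel Unit Disk Networks: The Best Additive Error in Quasi-Polynomial Time under ETH, up to a $(\log^* k)^2$ Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Single-Radio Multi-Channel (SR-MC) network, each of $n$ nodes listens on one of $k$ channels, and a sender picks one channel per slot. We ask how closely the minimum broadcast latency $\OPT$ can be approached when the network is a unit disk graph with given coordinates and $k$ is part of the input. For one channel, additive error $O(\log \OPT)$ is known to be achievable. We show that with many channels the error is governed by the nearly linear function $\varphi(\OPT)=\OPT\cdot\log\log\OPT/\log\OPT$. For every $\delta>0$, a deterministic centralized algorithm running in time $n^{O(\log^\delta n)}$ achieves additive error $O(\varphi(\OPT)+(\log^*k)^2)$. Under the Exponential Time Hypothesis (ETH), no quasi-polynomial algorithm achieves error $o(\varphi(\OPT))$, even with the same extra term. Latency $(1+\varepsilon)\OPT+\mathrm{poly}(1/\varepsilon,\log^*k)$ is achievable in time $n^{(1/\varepsilon)^{O(1/\varepsilon)}}$, and under ETH not in time $n^{(1/\varepsilon)^{o(1/\varepsilon)}}$.
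\end{abstract}

\section{Introduction}
A wireless node with one radio can use several orthogonal channels by listening on a fixed channel and tuning to the receiver's channel when it sends. Such Single-Radio Multi-Channel (SR-MC) networks change the nature of broadcast. A transmission reaches only the neighbors on one channel, while nearby senders can work in parallel on different channels.

You, Yuan, Tang and Chen \cite{YYTC} formulated minimum latency broadcast scheduling (MLBS) for SR-MC unit disk graphs. They proved it NP-hard and gave a schedule of latency $(k+23)l$, where $k$ is the number of channels and $l$ is the depth of the shortest-path tree. Their simulated latencies were far closer to $l$ than this bound suggests. For one channel, latency $l+O(\log l)$ can in fact be guaranteed \cite{HWJDS}. This raises the question of how close to the optimum an efficient scheduler can get when $k$ is unrestricted.

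The depth cannot answer this question. A clique whose nodes all have different channels has depth $1$ and needs $\log n$ slots. A near-optimal schedule must therefore deliver enough \emph{senders} to each region at the right time, through bottlenecks and without collisions.

Let $\varphi(T)=T\log\log T/\log T$ for $T\ge16$, and $\varphi(T)=\varphi(16)$ for smaller $T$. For unit disk graphs with given coordinates we prove the following.
\begin{itemize}
\item For every $\delta>0$, our Phased Transmission Scheduling (PTS) algorithm yields latency $\OPT+O(\varphi(\OPT)+(\log^*k)^2)$ in time $n^{O(\log^\delta n)}$.
\item Under the Exponential Time Hypothesis (ETH), no quasi-polynomial algorithm can replace $\varphi$ by $o(\varphi)$. In particular, no polynomial algorithm has error $O(\OPT^{0.99})$. The hard instances use many channels.
\item Latency $(1+\varepsilon)\OPT+\mathrm{poly}(1/\varepsilon,\log^*k)$ is achievable in time $n^{(1/\varepsilon)^{O(1/\varepsilon)}}$. Under ETH, $O(1/\varepsilon)$ cannot be replaced by $o(1/\varepsilon)$.
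\end{itemize}
The two bounds on the error agree up to a constant factor as soon as $\OPT\ge(\log^*k)^3$.

Both bounds come from the value of a spare slot. If $g$ nearby nodes share each channel, a spare slot multiplies the number of senders by $g$. PTS works in blocks of $B$ slots and loses a factor $g^{O(\log B)}$ of the senders per block. This costs $O(\log B)$ spare slots, whatever $g$ is. Quasi-polynomial time permits $B=\Theta(\log\OPT)$, and our reduction forces losses at the same rate.

Section~\ref{rw} reviews earlier work and Section~\ref{pre} fixes the model. Section~\ref{sts} gives a basic algorithm that PTS uses, and Section~\ref{pts} gives PTS. Section~\ref{hard} proves the lower bound, and Section~\ref{con} lists what remains open.

\section{Related Works}\label{rw}
For single-channel unit disk graphs, Gandhi et al.\ \cite{GPM} gave a constant-factor approximation, and Huang et al.\ \cite{HWJDS} reached $l+O(\log l)$. Wan et al.\ \cite{WWWHL} studied how a scheduler can use extra channels to reduce latency. The closest work to ours is \cite{YYTC}, where reception channels are fixed in advance. We know of no earlier superconstant additive hardness for that model.

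When all reception channels differ, MLBS is telephone broadcast. That problem has an $O(\log n/\log\log n)$-approximation in general graphs \cite{EKtel}; see \cite{ST} for recent work on special graph classes. For single-channel radio broadcast in general graphs, Elkin and Kortsarz \cite{EKadd} proved conditional additive hardness $\Omega(\log^2 n)$.

We use several known ideas. The ranked tree with fast and slow edges in Section~\ref{sts} follows G\k{a}sieniec, Peleg and Xin \cite{GPX}. Sampling senders at a random rate is due to Bar-Yehuda, Goldreich and Itai \cite{BGI}. Recursion on the depth of a tree is familiar from directed Steiner tree \cite{CCC}. Bamas and Rohwedder \cite{BR} use short windows of layers, and a reduction from many roots to one, for an arborescence problem without collisions. Our reduction is different, and combines the round-or-cut method \cite{CFLP} with multiplicative weights \cite{AHK}. The lower bound starts from the graph products of \cite{FGLSS,AFWZ} and composes gadgets recursively, in the spirit of \cite{EKadd,HK}.

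\section{Preliminaries}\label{pre}
\subsection{Network Model and Assumptions}
The network is a connected unit disk graph $G=(V,E)$ on $n\ge2$ points with given rational coordinates of polynomial length. Node $v$ has reception channel $A(v)\in\{1,\dots,k\}$, and we may assume $k\le n$. In each slot, an informed node may send on one channel of its choice. An uninformed node $v$ becomes informed if exactly one of its neighbors sends on $A(v)$. All algorithms are centralized and deterministic. We write $\log$ for the binary logarithm and take $\log^*k$ to be at least $1$.

\subsection{Problem Statement}
Only the source $s$ is informed at time $0$. MLBS asks for a schedule that informs all nodes in the fewest slots, and $\OPT$ is that number. Let $\dist(v)$ be the hop distance from $s$, and let $l=\max_v\dist(v)$. Then $l\le\OPT<n$.

ETH implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{IPZ}. The next theorem is proved in Section~\ref{hard}.

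\begin{theorem}\label{lower}
Assume ETH.
\begin{enumerate}
\item For every $a\ge1$ there is $c_a>0$ such that no algorithm running in time $2^{O(\log^a n)}$ guarantees latency $\OPT+c_a\varphi(\OPT)+O((\log^*k)^a)$.
\item No algorithm that takes $\varepsilon$ as input and runs in time $n^{(1/\varepsilon)^{o(1/\varepsilon)}}$ guarantees latency $(1+\varepsilon)\OPT+\mathrm{poly}(1/\varepsilon,\log^*k)$.
\end{enumerate}
\end{theorem}

\subsection{Graph-Theoretic Definitions and Results}
Tile the plane with half-open squares of side $1/2$. The nodes of a nonempty square form a \emph{cell}, which is a clique. The nodes within distance $1$ of a node lie in at most $25$ cells, and those within distance $2$ lie in at most $81$. Two cells are \emph{adjacent} if an edge joins them. A \emph{class} consists of the nodes of one cell that have a given channel. A node is \emph{$g$-light} if its class has at most $g$ nodes.

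A \emph{round} has $36$ slots. Each cell sends only in the slot given by its two grid indices modulo $6$, so cells that send together are more than $2$ apart. In one round, a cell with $a$ informed nodes can inform any $a$ of its classes, using one sender per class. A \emph{greedy} round chooses the classes with the most uninformed nodes.

\begin{lemma}\label{rounds}
Let a cell $Q$ have $a\ge1$ informed nodes. A greedy round raises this number to at least $\min\{|Q|,2a\}$. If $r$ nodes of $Q$ are not $g$-light, it raises it to at least $\min\{r,ga\}$. Any $2^ja$ classes of $Q$ can be informed in $j+1$ rounds.
\end{lemma}
\begin{IEEEproof}
A greedy round maximizes the new count. For the first bound, compare it with choosing up to $a$ classes that contain uninformed nodes. For the second, compare it with choosing up to $a$ classes larger than $g$. For the last claim, run $j$ greedy rounds and then inform the required classes.
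\end{IEEEproof}

A \emph{route} of length $b$ is a sequence $(x_0,\dots,x_b)$ in which consecutive nodes are equal or adjacent. Its \emph{root} is $x_0$, and it visits the \emph{states} $(x_t,t)$. If $x_{t-1}\ne x_t$, it makes a \emph{hop} in slot $t$, with sender $x_{t-1}$ and channel $A(x_t)$. Two hops $u\to v$ and $u'\to v'$ in the same slot \emph{conflict} if
\begin{itemize}
\item $u=u'$ and $A(v)\ne A(v')$, or
\item $u\ne u'$, $A(v)=A(v')$, and $uv'$ or $u'v$ is an edge.
\end{itemize}
A \emph{plan} is a set of routes of equal length with distinct last nodes and no conflicts. Its size is its number of routes.

If the roots of a plan are informed, performing its hops informs each $x_t$ by time $t$. Indeed, by induction all senders of slot $t$ are informed, and an uninformed $x_t$ hears exactly one of them. Conversely, tracing back the first receptions of a schedule from any set of informed nodes gives a plan that ends in those nodes.

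A \emph{$g$-plan} is a plan whose hops all enter $g$-light nodes. In a $g$-plan each state is followed by at most $25g+1$ states. So a $g$-plan with one root visits at most $(26g)^t$ states at time $t$.

\begin{table}[t]
\caption{Terminology}
\centering
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
\hline
$P,Q$ & cells\\
$a(Q)$ & number of informed nodes of $Q$\\
$B$ & length of the plans used by PTS\\
$g,\ \gamma$ & bound on class sizes, and $\lceil\log g\rceil$\\
$\mu(g)$ & $\min\{B,\gamma\}$\\
$H(X)$ & states visited or disturbed by plan $X$\\
$L(g)$ & factor lost by one phase against a $g$-plan\\
\hline
\end{tabular}
\end{table}

\section{Seed Transmission Scheduling}\label{sts}
Seed Transmission Scheduling (STS) informs a prescribed set of \emph{seeds} almost at shortest-path speed. We assume that the seeds meet at most $F\ge1$ classes in each cell.

\subsection{Algorithm Description}
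The \emph{targets} are $s$ and one node from each class that contains a seed. There are $O(l^2F)$ of them. We build a shortest-path tree on the targets, from layer $l$ back to layer $1$. The weight of a node is the number of targets in its subtree. Nodes of weight $0$ are ignored, and a node of weight $w\ge1$ has rank $\lfloor\log w\rfloor$.

At layer $i$, as long as some node of layer $i-1$ is adjacent to two parentless nodes of layer $i$ with equal rank, we make it the parent of both. Each leftover node then takes any neighbor in layer $i-1$ as its parent. A tree edge is \emph{fast} if its ends have equal rank, and \emph{slow} otherwise. The tree has $O(l^3F)$ nodes.

Fix one \emph{link} edge for each ordered pair of adjacent cells. Mark the classes that contain tree nodes or ends of links. A \emph{sweep} has three parts:
\begin{enumerate}
\item Each participating cell that has an informed node informs its marked classes.
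\item In $24$ rounds, these cells use their outgoing links.
\item Part 1 is repeated.
\end{enumerate}
By Lemma~\ref{rounds}, a sweep fits in $\sigma=O(\log(2lF))$ slots. Sweeps run back to back from time $0$.

Let $W=2\sigma+40$, $r^*=\rk(s)$ and $\dist(Q)=\min_{v\in Q}\dist(v)$. For $0\le j\le r^*$, \emph{window $j$} of $Q$ is
\[
[\dist(Q)+jW+10,\ \dist(Q)+(j+1)W-10].
\]
A cell participates in the sweeps that lie inside one of its windows. In addition, the fast edge into $v$ is used in slot
\[
\tau(v)=\dist(v)+W(r^*-\rk(v)).
\]

\subsection{Performance Analysis}
\begin{theorem}\label{seed}
STS runs in polynomial time. For some $\Delta=O(\log^2(2lF))$, it informs each seed $v$ by time $\dist(v)+\Delta$, and no node $u$ sends after slot $\dist(u)+\Delta$.
\end{theorem}
\begin{IEEEproof}
Two fast edges used in the same slot are either at least $W$ layers apart or have the same layer and rank. In the second case both receivers were leftover nodes, because a parent of two nodes of equal rank has a larger rank. So they have no common neighbor in the preceding layer, and the edges do not conflict. By the choice of windows, a sender in a sweep is at least $9$ layers from the receiver of any simultaneous fast edge. Hence no intended reception is disturbed.

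We show by induction that each tree node $v$ is informed by time $\tau(v)$. This holds for $s$ and passes along fast edges. Let $uv$ be a slow edge and $j=r^*-\rk(u)$. The cells of $u$ and $v$ have $\dist$-values differing by at most $2$, so their $j$-th windows contain a common sweep. It starts after $\tau(u)$ and informs $v$ before time $\dist(v)+(j+1)W\le\tau(v)$.

Finally, a sweep in window $r^*$ informs the class of every target. Take $\Delta=(r^*+1)W$.
\end{IEEEproof}

\section{Phased Transmission Scheduling}\label{pts}
With all nodes as seeds, STS has latency $l+O(\log^2n)$. PTS handles the networks in which this error is large compared with $\OPT$. It has an integer parameter $B$, which is at least a large constant $B_0$.

\subsection{Algorithm Description}
For $g\ge2$, put $\gamma=\lceil\log g\rceil$ and $\mu(g)=\min\{B,\gamma\}$. Let $D=O(B^2)$ bound the number of cells within distance $2B+2$ of a cell. PTS uses two subroutines.

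\textsc{Plan}$(P,a,Q,g)$ finds an approximately largest $g$-plan of length $B$ that ends in $Q$ and has at most $a$ roots, all in $P$ (Lemma~\ref{plan}).

\textsc{Merge} takes a $g_Q$-plan $X_Q$ ending in each cell $Q$ and combines these into one plan. It keeps at least $|X_Q|/B^{c\mu(g_Q)}$ routes for each $Q$, where $c$ is a constant. It may also declare some extra roots, which are the seeds (Lemma~\ref{merge}).

A \emph{phase} has the following steps. Here $a(P)$ is the number of informed nodes of $P$ when the phase starts. We record only intended receptions, since others do no harm.
\begin{enumerate}
\item For each $Q$, run \textsc{Plan}$(P,a(P),Q,g)$ for all $P$ with $a(P)\ge1$ and all $g\in\{2,\dots,n\}$. Let $X_Q$ be the result that maximizes $|X_Q|/B^{c\mu(g)}$.
\item Run \textsc{Merge}, and regard its seeds as informed.
\item Inform the roots of all the $X_Q$. Cell $P$ contains at most $Da(P)$ of them, so $O(\log B)$ rounds suffice.
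\item Perform the merged plan.
\item Run $\lceil c_2\log B\rceil$ greedy rounds, where $c_2\ge2$ is the constant in (\ref{price}) below.
\end{enumerate}
Every phase has the same length $B'$, with $B+2\le B'\le B+O(\log B)$.

The \emph{main schedule} consists of $p$ phases, followed by greedy rounds until all nodes are informed. PTS then runs STS for all declared seeds, and delays the main schedule by $\Delta+B'+2$ slots. It tries every $p$ up to a suitable bound $O(n+B)$, skips those that leave some cell with no informed node, and returns the shortest result.

\subsection{Performance Analysis}
We first construct \textsc{Plan}. Fix $Q$ and $g$. Until the end of Lemma~\ref{plan}, all plans are $g$-plans ending in $Q$. For $b\le B$, problem $\Pi_b(U,a,Z)$ asks for a largest plan of length $b$ that avoids the set $Z$ of states and has at most $a$ roots, all in $U$.

For a plan $X$, let $H(X)$ contain the states that $X$ visits. Let it also contain each $(v,t)$ such that $v$ is $g$-light and, in $X$, a neighbor of $v$ sends on $A(v)$ in slot $t$. The next lemma says that a root which can disturb many routes could also serve many of them.

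\begin{lemma}\label{exchange}
Let $X$ and $Y$ be plans of length $b$ that avoid $Z$, where $X$ has the single root $u$. Let $w$ be the optimum of $\Pi_b(\{u\},1,Z)$. Then at most $\kappa w$ routes of $Y$ meet $H(X)$, where $\kappa=(B+1)(8\gamma+65)$.
\end{lemma}
\begin{IEEEproof}
Fix $t$. Take the routes of $Y$ whose state at time $t$ is visited by $X$, and replace their prefixes by prefixes from $X$. The result is a plan with root $u$ that avoids $Z$. So there are at most $w$ such routes.

Now take the routes of $Y$ whose state $(v,t)$ is of the second kind. Suppose $q\ge1$ senders of $X$ are adjacent to $v$ and use $A(v)$ in slot $t$. They have distinct $g$-light receivers on that channel within distance $2$ of $v$, so $q\le81g$.

Choose $i$ uniformly from $\{1,\dots,\gamma+8\}$, and keep each sender of slot $t$ independently with probability $2^{-i}$. For the $i$ with $2q\le2^i<4q$, exactly one of the $q$ senders is kept with probability at least $1/8$. So in some outcome, at least a $1/(8\gamma+64)$ fraction of these routes have exactly one kept sender. For each of them, follow $X$ to that sender, hop to $v$, and continue as in $Y$. The new hops do not conflict, so we again get a plan with root $u$ that avoids $Z$. There are therefore at most $(8\gamma+64)w$ routes of the second kind. Summing over $t$ proves the lemma.
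\end{IEEEproof}

\begin{lemma}\label{roots}
Suppose an oracle approximates $\Pi_b(\{u\},1,Z)$ within a factor $\rho$ for all $u$ and $Z$. Then $\Pi_b(U,a,Z_0)$ can be approximated within $O(B^4\gamma^2\rho)$ using $n^{O(B)}$ time and oracle calls.
\end{lemma}
\begin{IEEEproof}
Let $Y^*$ be optimal and $m=|Y^*|\ge1$. We try all $m\le n$, stopping each trial at the iteration bound below, and analyze the correct value. Let $\mathcal R$ be the set of routes that are feasible on their own, so $|\mathcal R|\le n^{B+1}$. We maintain a distribution $\pi$ on $\mathcal R$, initially uniform.

Call $\mathcal F\subseteq\mathcal R$ \emph{overweight} if, for some $\beta\ge1/(8n)$,
\[
|\mathcal F\cap Y^*|\le\beta m\quad\text{and}\quad\pi(\mathcal F)\ge4\beta .
\]
When we find such a set, we halve $\pi$ on it and renormalize. This raises $\frac1m\sum_{x\in Y^*}\ln\pi(x)$ by at least $2\beta-\beta\ln2\ge1/(8n)$. That quantity is initially at least $-(B+1)\ln n$ and is never positive. So there are at most $8n(B+1)\ln n$ updates. It remains to find, for a given $\pi$, either an overweight set or a large plan.

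Put $S=B(\gamma+5)+1$, $\eta=1/(2S)$ and $\Lambda=2n(B+1)/\eta$. Start with $Z=Z_0$, and let $\mathcal R_Z$ denote the routes of $\mathcal R$ that avoid $Z$. We process the scales $w=2^{S-1},\dots,2,1$ and keep two invariants.
\begin{itemize}
\item[(i)] At the start of scale $w$, each feasible single-root plan that avoids $Z$ has size at most $2\rho w$.
\item[(ii)] Each finished scale lowers $\pi(\mathcal R_Z)$ by at most $\eta$. Hence $\pi(\mathcal R_Z)\ge1/2$ throughout.
\end{itemize}
Initially (i) holds because $(26g)^b\le2^{S-1}$. A scale has three steps.

\emph{Step 1.} If $2\rho wa\le m/8$, then (i) gives $|\mathcal R_Z\cap Y^*|\le m/8$. So $\mathcal R_Z$ is overweight, and we return it.

\emph{Step 2.} For a state $z$, let $\pi_z$ be the total probability of the routes of $\mathcal R_Z$ that visit $z$. Starting from an empty pool, we collect single-root plans of size $w$. Let $\load(z)$ be the number of pooled routes that visit $z$, counted with multiplicity and divided by $w$. Call $z$ \emph{full} if $\load(z)+1>\Lambda\pi_z$.

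Call the oracle for each $u\in U$, forbidding $Z$ and the full states. If an answer has at least $w$ routes, add $w$ of them to the pool as a plan, and repeat. Stop when the pool has $n$ plans. One plan raises a load by at most $1$, so $\load(z)\le\Lambda\pi_z$ always holds.

Suppose we get stuck earlier. The total load and the number of states are both at most $n(B+1)$, so
\[
\sum_{z\text{ full}}\pi_z\le 2n(B+1)/\Lambda=\eta .
\]
Add the full states to $Z$ and go to the next scale. This preserves (ii), and the oracle's guarantee gives (i) for $w/2$. We cannot get stuck at $w=1$, because $\mathcal R_Z$ would then be empty, contrary to (ii).

\emph{Step 3.} The pool now has $n$ plans. Let $\beta=2\kappa\rho w/m$. For a pooled plan $X$, let $\mathcal F_X$ be the routes of $\mathcal R_Z$ that meet $H(X)$. Lemma~\ref{exchange}, applied to $X$ and $Y^*\cap\mathcal R_Z$, gives $|\mathcal F_X\cap Y^*|\le\beta m$. If $\pi(\mathcal F_X)\ge4\beta$ for some $X$, we return the overweight set $\mathcal F_X$.

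Otherwise, fix a pooled $X$ and draw a pooled plan uniformly. The expected fraction of its routes that meet $H(X)$ is at most
\[
\sum_{z\in H(X)}\frac{\load(z)}n\le\frac\Lambda n(B+1)\pi(\mathcal F_X)\le\theta,
\]
where $\theta=8(B+1)^2\beta/\eta$. Draw $j=\min\{a,\lceil1/(2\theta)\rceil\}$ plans independently. From each draw, delete the routes that meet $H(X)$ for some other draw $X$. Survivors from different draws share no state and have no conflict, so the survivors form a feasible plan.

The expected number of deletions, counted separately for each ordered pair of draws, is at most $j(j-1)\theta w\le jw/2$. The method of conditional expectations finds an outcome that is no worse. If $j=a$, its size is at least $aw/2>m/(32\rho)$, by Step 1. Otherwise its size is at least
\[
\frac w{4\theta}=\frac{\eta m}{64(B+1)^2\kappa\rho}=\Omega\Big(\frac m{B^4\gamma^2\rho}\Big).
\]
In both cases the plan is large enough.
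\end{IEEEproof}

\begin{lemma}\label{plan}
$\Pi_B$ can be approximated within $(B\gamma)^{O(\mu(g))}$ in time $n^{2^{O(B)}}$.
\end{lemma}
\begin{IEEEproof}
We use recursion on $b$; the problem $\Pi_0$ is trivial. Consider $\Pi_b$ with one root $u$, and let $h=\min\{b,\lceil B/\gamma\rceil\}$. In its first $h$ slots, a plan makes at most $h(26g)^{h-1}=2^{O(B)}$ transmissions. Enumerate all lists of at most this many triples (slot, sender, channel), with at most one channel for each slot and sender.

For a given list, allow a hop $v'\to v$ in a slot if $v$ is $g$-light and $v'$ is its only neighbor listed on $A(v)$ in that slot. Allowed hops do not conflict. Let $U'$ be the nodes reached from $u$ by routes of length $h$ that avoid $Z$ and use only allowed hops. Recursively solve $\Pi_{b-h}$ with root set $U'$, no limit on roots, and $Z$ shifted by $h$ slots. Then prepend the routes from $u$. For the list of an optimal plan, the suffixes of that plan are feasible in the recursive problem. So the enumeration loses nothing.

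Lemma~\ref{roots} now solves the general $\Pi_b$ with a further loss of $O(B^4\gamma^2)$. The recursion has depth at most $\mu(g)$, and each level multiplies the time by $n^{2^{O(B)}}$.
\end{IEEEproof}

We next construct \textsc{Merge}.

\begin{lemma}\label{merge}
For each cell $Q$, let $X_Q$ be a $g_Q$-plan of length $B$ ending in $Q$. In time $2^{O(B)}n^{O(1)}$ we can find a plan $Y$ of length $B$ and a set of seeds such that:
\begin{enumerate}
\item at least $|X_Q|/B^{O(\mu(g_Q))}$ routes of $Y$ end in $Q$;
\item each root of $Y$ is a seed or a root of some $X_Q$;
\item the seeds meet $2^{O(B)}$ classes of each cell;
\item all seeds and nodes of $Y$ lie on the given plans.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The \emph{resources} of a route are the senders and channels of its hops, at most $2B$ in all. Routes with no common resource do not conflict. Put $\Gamma=64BD^3$. For each nonempty $X_Q$ we build a \emph{menu}. This is a list of large plans, called options, such that each resource occurs in at most a $1/\Gamma$ fraction of them. Write $m=|X_Q|$ and $g=g_Q$. A parameter $M=2^{O(B)}$ is chosen below.

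\emph{Seeds.} Fix one predecessor for each visited state of positive time, and retrace the routes from their ends. Now routes that share a state agree before it. Call a channel \emph{popular} if more than $m/M$ routes hop on it. There are at most $BM$ popular channels. Declare the nodes of $X_Q$ with popular channels to be seeds. At most $D$ plans touch a cell, so property 3 holds.

If the last popular hop of a route enters $v$ in slot $t$, replace $x_0,\dots,x_t$ by $v$. Now each channel is used by at most $m/M$ routes. A sender uses at most $B$ channels, so each resource is used by at most $Bm/M$ routes. Routes that still hop from the same sender in the same slot had equal prefixes and were changed in the same way. They therefore have the same root.

If at least $m/2$ routes have no hop, they form a menu with one option and no resources. Otherwise discard the routes without hops. More than $m/2$ routes remain.

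\emph{Menu for $g\le2^B$.} Group the routes by root. Distinct transmissions on one channel enter distinct states, whose nodes are $g$-light and within distance $B$ of $Q$. So a channel carries $O(B^3g)$ transmissions, and a sender makes at most $B$. Each transmission belongs to one group. Hence each resource occurs in at most $K_0=O(B^3g)$ groups.

Put $K=\Gamma K_0$ and $M=4BK$. All routes of a group use its root as a sender, so a group has at most $m/(4K)$ routes. Greedily form $K$ disjoint unions of groups, each of size between $m/(4K)$ and $m/(2K)$. They form a menu, and $4K=B^{O(\gamma)}$.

\emph{Menu for $g>2^B$.} Put $M=8B^2\Gamma$. Weigh each resource by the number of routes that use it. Each weight is at most $\omega=m/(8B\Gamma)$, and the total is at most $2Bm$. So the resources fit into $K=32B^2\Gamma+1$ bins of weight at most $\omega$. The \emph{signature} of a route is the set of bins that hold its resources. There are at most $K^{2B}$ signatures.

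Repeat the following $\Gamma$ times. Take the remaining routes with the most frequent signature as an option, and discard all routes that touch its bins. Each repetition discards at most $2B\omega=m/(4\Gamma)$ routes. So the options have disjoint resources, and each has size at least $m/(4K^{2B})=m/B^{O(B)}$.

\emph{Choosing options.} Call two different cells \emph{close} if their distance is at most $2B+2$. Only routes ending in close cells can conflict. Two options of close cells \emph{clash} if more than a $1/(2D)$ fraction of the routes of one share a resource with the other. A fixed route shares a resource with a random option with probability at most $2B/\Gamma$. By Markov's inequality, two random options clash with probability at most $8BD/\Gamma=1/(8D^2)$.

Call an option \emph{bad} if it clashes with more than a $1/(4D)$ fraction of the menu of some close cell. By Markov's inequality again, at most half of each menu is bad. Go through the cells and choose for each an option that is not bad and clashes with no earlier choice. This is possible because earlier choices exclude at most a quarter of the menu. Finally, delete every route that shares a resource with the option chosen for a close cell. At least half of each option survives, and the survivors form $Y$.
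\end{IEEEproof}

Let $L(g)=(B\gamma)^{c_1\mu(g)}$, where $c_1$ covers the losses in Lemmas~\ref{plan} and~\ref{merge}. A phase then has the following property.

\smallskip\noindent
(P) \emph{Suppose some $g$-plan of length at most $B$ has at most $r$ roots, all in $P$, and $m$ routes, all ending in $Q$. If $a(P)\ge r/\lambda$ at the start of a phase, where $\lambda\ge1$, then $a(Q)\ge m/(\lambda L(g))$ after its step 4.}
\smallskip

To see this, pad the routes to length $B$ by waiting, and keep the at most $a(P)$ roots with the most routes. At least $m/\lambda$ routes remain, and they form a feasible solution in step 1. For $g>n$, use that $L$ is nondecreasing.

Define $\gamma_0=1$, $\gamma_{i+1}=\max\{2\gamma_i,2^{\lfloor\gamma_i/B\rfloor}\}$ and $g_i=2^{\gamma_i}$. Then, for a constant $c_2\ge 2$,
\begin{equation}\label{price}
L(g_{i+1})\le g_i^{\,c_2\log B}.
\end{equation}
Indeed, if $\gamma_i\le B$, then $\gamma_{i+1}=2\gamma_i$ and $\log L(g_{i+1})\le2c_1\gamma_i\log(2B^2)$. If $\gamma_i>B$, then $\log\gamma_{i+1}\le\log(2B)+\gamma_i/B$, so $\log L(g_{i+1})\le c_1(B\log(2B^2)+\gamma_i)$.

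Let $I\ge1$ be least with $g_I\ge k$. After $O(\log B)$ steps we have $\gamma_i\ge4B^2$, and from then on $\gamma_{i+1}\ge2^{\sqrt{\gamma_i}}$. Hence $I=O(\log B+\log^*k)$.

\begin{lemma}\label{follow}
Let $T=\OPT$ and $N=\lceil T/B\rceil+I+1$. After
\[
p=\lceil N(1+2c_2\log B/B)\rceil+I
\]
phases, at least a $(T+1)^{-I-1}B^{-O(N)}$ fraction of every cell is informed.
\end{lemma}
\begin{IEEEproof}
Fix a cell $Q^*$. An optimal schedule gives a plan of length $T$ from $s$ to all nodes of $Q^*$. For a route and a slot $t$, the \emph{level} of $t$ is the least $i\in\{0,\dots,I\}$ such that all hops from slot $t$ on enter $g_i$-light nodes. If there is no such $i$, the level is $I+1$. Levels do not increase with $t$.

Cut the slots at the multiples of $B$ and at each change of level. This gives at most $N$ intervals. The \emph{type} of a route records its levels and its cell at the end of each interval. There are at most $(T+1)^{I+1}D^N$ types. Let $Y$ be the routes of the most frequent type.

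At the end of interval $j$, the routes of $Y$ occupy $r_j$ distinct nodes of one cell $Q_j$. Put $r_0=1$, and let $Q_0$ be the cell of $s$. Restrict $Y$ to interval $j$ and keep one route per last node. This is a plan of size $r_j$ with at most $r_{j-1}$ roots. It is a $g_i$-plan if the interval has level $i\le I$.

Suppose level $i\ge1$ consists of the intervals $j+1,\dots,j'$, and put $N_i=j'-j$, $Q=Q_{j'}$ and $r=r_{j'}$. In the last slot of this level, every route of $Y$ hops into a node that is not $g_{i-1}$-light. We claim that once $a(Q_j)\ge r_j$, a further
\[
N_i+\lceil2c_2N_i\log B/B\rceil
\]
phases give $a(Q)\ge r$, and that $N_i$ phases suffice if $i=I+1$.

Let $i=I+1$. By (P) with $g=n$, cell $Q$ has an informed node after step 4 of the $N_i$-th phase. It also has a class of more than $k$ nodes. So two greedy rounds inform all of $Q$.

Let $1\le i\le I$, and put $g=g_{i-1}$ and $L=L(g_i)$. By (P), after $N_i$ phases we have $a(Q)\ge r/L^{N_i}$. At least $r$ nodes of $Q$ lie in classes whose size is in $(g,g_i]$. If all other cells were silent, $a$ informed nodes of $Q$ could reach $\min\{r,ag^B\}$ nodes in $B$ slots, by repeatedly sending to distinct such classes. That schedule gives a $g_i$-plan from $Q$ to $Q$. By (P), (\ref{price}) and $B\ge B_0$, each further phase therefore raises the count from $a$ to at least
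\[
\min\{r,ag^B\}/L\ \ge\ \min\{r/L,\ ag^{B/2}\}.
\]
By (\ref{price}), the count is at least $r/L$ after step 4 of the $\lceil2c_2N_i\log B/B\rceil$-th further phase. Step 5 then raises it to $r$, by Lemma~\ref{rounds} and (\ref{price}). This proves the claim.

Apply the claim to the positive levels in order, starting from $a(Q_0)\ge1$. Then apply (P) once to each interval of level $0$. This takes at most $p$ phases in all and gives $a(Q^*)\ge|Y|/L(2)^N$. Since $L(2)=B^{c_1}$ and counts never decrease, the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{upper}
For every $B\ge B_0$, PTS runs in time $n^{2^{O(B)}}$ and returns a valid schedule of latency at most
\[
\OPT+O\Big(\frac{\log B}B\,\OPT+B^2+(\log^*k)^2\Big).
\]
\end{theorem}
\begin{IEEEproof}
We first check that STS and the main schedule fit together. Every node involved in a phase is within $B+2$ hops of a node informed before that phase. So a node $v$ involved in phase $j$ has $\dist(v)\le jB'$. After the delay, phase $j$ starts at time
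\[
(j-1)B'+\Delta+B'+2\ge\dist(v)+\Delta+2 .
\]
By Theorem~\ref{seed}, $v$ is informed by then if it is a seed. Moreover, all nodes within two hops of $v$ have finished sending in STS. The same holds for the final greedy rounds. Hence the two schedules do not disturb each other.

Take $T$, $N$ and $p$ from Lemma~\ref{follow}. By Lemma~\ref{rounds}, $O(N\log B+I\log(T+1))$ final rounds suffice. So the main schedule has length
\[
T+O\big(T\log B/B+I(B+\log T)\big).
\]
The seeds meet $F=p\,2^{O(B)}$ classes per cell, so $\Delta=O((B+\log T+I)^2)$. The bound follows from $I=O(\log B+\log^*k)$ and $\log^2T=O(\sqrt T)=O(T/B+B)$. The running time follows from Lemmas~\ref{plan} and~\ref{merge}.
\end{IEEEproof}

\begin{corollary}
\begin{enumerate}
\item For every fixed $\delta>0$, latency $\OPT+O(\varphi(\OPT)+(\log^*k)^2)$ is achievable in time $n^{O(\log^\delta n)}$.
\item For $0<\varepsilon<1/2$, latency $(1+\varepsilon)\OPT+O(\varepsilon^{-3}+(\log^*k)^2)$ is achievable in time $n^{(1/\varepsilon)^{O(1/\varepsilon)}}$.
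\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For part 1, run STS with all nodes as seeds. Also run PTS for every $B$ from $B_0$ to $B_0+c'\delta\log\log n$, where $c'$ is a small constant. Return the shortest schedule. If $\OPT\ge\log^3n$, the error of STS is $O(\log^2n)=O(\OPT^{2/3})$. Otherwise some $B=\Theta(\log(2\,\OPT))$ is tried, and Theorem~\ref{upper} applies. For part 2, take $B=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$.
\end{IEEEproof}

\section{Performance Limits}\label{hard}
We now prove Theorem~\ref{lower}, starting from a known gap for set packing \cite{FGLSS,AFWZ}. We include its derivation because we need the sets to grow with the input.

\begin{lemma}\label{packing}
There is an integer $c_0\ge1$ with the following property. Given a 3SAT formula with $N\ge2$ clauses and an integer $q\ge1$, put $d=2^{c_0q}$. In time $(Nd)^{O(1)}$ we can construct an integer $K\le N^{c_0}d$ and a family $\mathcal S$ of at most $Kd$ sets of size $d$. If the formula is satisfiable, $\mathcal S$ has $K$ pairwise disjoint sets. Otherwise it has at most $2^{-q}K$.
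\end{lemma}
\begin{IEEEproof}
The PCP theorem gives, in polynomial time, a 3SAT formula in which each variable occurs five times \cite{Feige}. It is satisfiable if the original is. Otherwise every assignment violates a constant fraction of its clauses. Put a constant-degree expander on these clauses. If its nontrivial normalized eigenvalues have absolute value at most $\lambda<1$, then at most a $(\beta+\lambda(1-\beta))^{t-1}$ fraction of its $t$-vertex walks stay in a given set of density $\beta$ \cite{AFWZ}. So for some $t=O(q)$, in the unsatisfiable case no assignment satisfies all clauses of more than a $2^{-q}$ fraction of the walks.

Let $K$ be the number of walks. Form a graph with a vertex for each walk and each assignment to its variables that satisfies its clauses. Join two vertices if they disagree on a variable. The graph has at most $8^tK$ vertices and degree $2^{O(q)}$. Its independence number is $K$ in the satisfiable case and at most $2^{-q}K$ otherwise. Represent each vertex by its set of incident edges, padded to size $d$ with private elements.
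\end{IEEEproof}

\subsection{Network Construction}
Let $N$ be large, and apply Lemma~\ref{packing} with $q=\lfloor\log\log N/(2c_0)\rfloor$. We may assume that $\mathcal S$ is nonempty. Put
\[
\alpha=2^{-q},\quad h_1=\lceil\log_d(N^{c_0}d)\rceil,\quad h=h_1+dq .
\]
Then $d\le\sqrt{\log N}$, $h=\Theta(\log N/\log\log N)$ and $d^h=N^{O(1)}$.

For $1\le\sigma\le h_1$, let $\mathcal S_\sigma$ consist of $d^{\sigma-1}$ disjoint sets of size $d$. For $h_1<\sigma\le h$, let it consist of $\lceil d^{\sigma-1}/K\rceil$ disjoint copies of $\mathcal S$. In both cases $|\mathcal S_\sigma|\le2d^\sigma$. If the formula is satisfiable, every $\mathcal S_\sigma$ has $d^{\sigma-1}$ disjoint sets. Otherwise, for $\sigma>h_1$, it has at most $2\alpha d^{\sigma-1}$.

A \emph{gadget} has layers $0,\dots,2h$, where layer $0$ is a single root. The \emph{pair layer} $2\sigma-1$ has a node $(S,e)$ for each $e\in S\in\mathcal S_\sigma$, and is completely joined to layer $2\sigma-2$. Layer $2\sigma$ has a node for each element $e$ of $\bigcup\mathcal S_\sigma$, joined to the nodes $(S,e)$. The $d$ nodes $(S,\cdot)$ share a channel, and every other node has its own channel.

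Start with one gadget rooted at $s$. Make each node of its last layer the root of a new gadget with new channels, and continue until there are $J$ generations. This gives layers $0,\dots,2hJ$. Append $hJ$ \emph{tail} layers. Each has $d^{hJ}$ nodes with their own channels and is completely joined to the preceding layer. Finally, make every layer a clique, across all its gadgets. The depth is $l=3hJ$, and $n=2^{O(J\log N)}$.

\begin{lemma}\label{udg}
This network is a unit disk graph, and rational coordinates for it can be computed in time $n^{O(1)}$.
\end{lemma}
\begin{IEEEproof}
Number the elements of each $\bigcup\mathcal S_\sigma$ by integers in $[0,n)$. The first gadget, the source and the tail nodes have the empty address. In a gadget with address $w$, the nodes $e$ and $(S,e)$ have address $w$ followed by the digit $e$. A later gadget takes the address of its root.

For each $i$ there is a number $p_i$ such that nodes of layers $i$ and $i+1$ are adjacent exactly when their first $p_i$ digits agree. Inside gadgets whose addresses have length $j$, it is $j$ for edges into a pair layer and $j+1$ for edges out of one. For edges into the tail layers it is $0$.

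Pad all addresses to $J+1$ digits $z_1,\dots,z_{J+1}$ in $[0,n)$, so that they are distinct. Give each node the ordinate $\sum_tz_t(10n)^{-t}$, which lies in $[0,0.1]$. Put $\xi_i=0.1(10n)^{-p_i}$. Two ordinates differ by at most $\xi_i$ if the first $p_i$ digits agree, and by at least $9\xi_i$ otherwise.

Place each layer on a vertical line, with a gap of $1-\xi_i^2$ between layers $i$ and $i+1$. Nodes of these layers are within distance $1$ exactly when their ordinates differ by at most $\sqrt{2\xi_i^2-\xi_i^4}$. This threshold lies between $\xi_i$ and $2\xi_i$. Each layer is a clique, and nonconsecutive layers are more than $1$ apart.
\end{IEEEproof}

\subsection{Latency Analysis}
Let $\nu_0=1$. Let $\nu_i=d\nu_{i-1}$ if layer $i$ is a pair layer, and $\nu_i=\nu_{i-1}$ otherwise. The last layer has exactly $\nu_l=d^{hJ}$ nodes.

\begin{lemma}\label{gap}
Let $\zeta=1/(50c_0)$ and $J\ge1/\zeta$, and let $N$ exceed a suitable absolute constant. If the formula is satisfiable, then $\OPT=l$. Otherwise $\OPT>l+\zeta J$.
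\end{lemma}
\begin{IEEEproof}
Suppose the formula is satisfiable. In each gadget that the message reaches, the $d^{\sigma-1}$ informed nodes of layer $2\sigma-2$ send on the channels of $d^{\sigma-1}$ disjoint sets. In the next slot, each informed $(S,e)$ sends to $e$. Tail layers are informed one-to-one. In this way $\nu_i$ nodes of layer $i$ are informed at time $i$, and each tail layer is informed completely.

A layer $i\le2hJ$ has at most $(2d)^J\nu_i\le2^{hJ-1}\nu_i$ nodes. After forwarding in slot $i+1$, it doubles its number of informed nodes in every slot until it is complete. So it finishes by time $l$. Different layers have different channels, and no channel has two senders in one slot. Hence $\OPT=l$.

Now suppose the formula is unsatisfiable and $\OPT\le l+x$, where $x=\lceil\zeta J\rceil\le2\zeta J$. Take a plan of length $l+x$ from $s$ to the whole last layer. The \emph{pattern} of a route is its sequence of layer numbers. At most $x$ of its slots fail to advance, and each of those stays in the layer or goes back. So there are at most $(2e(l+x)/x)^x$ patterns.

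Fix a pattern. If it is in layer $i$ at time $t$, let $f_t$ be the number of distinct nodes that its routes occupy then, divided by $\nu_i$. We have $f_0=1$. A node sends on one channel per slot, so an advancing slot does not increase $f_t$. Any other slot multiplies $f_t$ by at most $2d^2$.

We claim that crossing a generation in $2h$ consecutive advancing slots multiplies $f_t$ by at most $3\alpha$. Routes from one root stay in its gadget during such a crossing. Let $u_\sigma d^\sigma$ be the number of nodes they occupy in its layer $2\sigma$. Then $u_{h_1}\le1$. For $\sigma>h_1$, these nodes lie in the union of at most $u_{\sigma-1}d^{\sigma-1}$ sets. A maximal disjoint subfamily has at most $2\alpha d^{\sigma-1}$ sets, and each other set adds at most $d-1$ elements. Therefore
\[
u_\sigma\le(1-1/d)\,u_{\sigma-1}+2\alpha/d .
\]
After $dq$ such steps, $u_h\le2\alpha+e^{-q}\le3\alpha$. Summing over the roots proves the claim.

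Consider the time intervals between the first visits to layers $0,2h,\dots,2hJ$. At least $J-x$ of them contain only advancing slots. The final values $f_{l+x}$ sum to $1$ over all patterns, so
\[
1\le\Big(\frac{4ed^2(l+x)}x\Big)^x(3\alpha)^{J-x}.
\]
We have $l/x\le3h/\zeta$, so for large $N$ the first factor is at most $(\log N)^{3x}\le(\log N)^{6\zeta J}$. We also have $3\alpha\le(\log N)^{-1/(4c_0)}$ and $x\le J/2$, so the second factor is at most $(\log N)^{-J/(8c_0)}$. Since $6\zeta<1/(8c_0)$, the product is less than $1$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{lower}]
By Lemmas~\ref{udg} and~\ref{gap}, an algorithm whose error is at most $\zeta J$ in the satisfiable case decides the formula. In both parts below, $\log^*k=O(\log^*N)$.

For part 1, take $J=\lceil N^{1/(3a)}\rceil$. Then $\log l\ge(\log N)/(3a)$, so
\[
\varphi(l)=O\Big(hJ\cdot\frac{a\log\log N}{\log N}\Big)=O(aJ).
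\]
For small $c_a$ and large $N$, the error is at most $\zeta J$. Since $\log^an=O(N^{1/3}\log^aN)$, the construction and the algorithm together take time $2^{o(N)}$. This contradicts ETH.

For part 2, take $J=2^{\lceil\sqrt{\log N}\rceil}$ and $\varepsilon=\zeta/(6h)$. Then $\varepsilon l=\zeta J/2$, and the additive term is $o(J)$. Moreover $\log n=N^{o(1)}$ and
\[
(1/\varepsilon)^{o(1/\varepsilon)}=2^{o(h\log h)}=N^{o(1)}.
\]
The total time is $2^{N^{o(1)}}$, which again contradicts ETH.
\end{IEEEproof}

\section{Conclusion}\label{con}
For SR-MC unit disk graphs with given coordinates and unrestricted $k$, the best additive error in quasi-polynomial time is $\Theta(\OPT\log\log\OPT/\log\OPT)$, under ETH and up to a term $O((\log^*k)^2)$. Two questions remain. We do not know whether the term depending on $k$ is necessary; in our proof it comes from the factors $\gamma$ in Lemmas~\ref{exchange} and~\ref{roots}. We also do not know whether polynomial time suffices for the same error. In polynomial time, our bounds give leading error $\varepsilon\,\OPT$ for each fixed $\varepsilon>0$.

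\end{document}
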